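# Softmax Routing Costs Sublinearly in Width: Exact Bayesian Complexity of a $K$-Expert Regressor

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the real log canonical threshold (RLCT) $\lambda$ and its multiplicity $\mu$ for a softmax-gated regressor with $K$ linear experts and $d$-dimensional input. The result holds on linear truth for every $K\ge2$ and $d\ge1$. If $K\le d+1$, then $2\lambda=Kd+1-(K-1)(K-2)/4$ and $\mu=2$. If $K\ge d+2$, then
$$2\lambda=\min_{m\ge2}\frac1m\left[d(K-1)+\binom{d+m+1}{d+1}-1\right],$$
and $\mu$ is the number of integers $m$ attaining the minimum. The complexity therefore grows like $K^{d/(d+1)}$, and this order persists for every fixed realizable truth. At explicit critical widths, the log Bayes factor against polynomial regression of degree $m$ is $\log\log n+O_p(1)$. Under sparse routing with bounded inputs and linear truth, the pair depends only on the number of active experts. The proof turns the prior mass of small loss into a moment of the near-singular set of a random polynomial, and shows that this moment is governed by round sets.

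## 1 Introduction

A mixture of experts combines simple predictors through an input-dependent gate (Jacobs et al., 1991; Shazeer et al., 2017). When some experts are redundant the model is singular. Its marginal likelihood is then penalized by $\lambda\log n-(\mu-1)\log\log n$, where $(\lambda,\mu)$ is the RLCT pair (Watanabe, 2009).

Mehrabian and Mazloum (2026) computed this pair for two linear branches. With scalar input and linear truth they obtained $(3/2,2)$, which gives a $\log\log n$ advantage over quadratic regression. They left softmax gates and additional branches outside their analysis. We ask what each further expert costs, and whether the $\log\log n$ term survives.

Both questions have exact answers. The slopes of a softmax gate can gather in a small cluster, where the model imitates a polynomial. A wider model can afford a looser cluster and imitates a polynomial of higher degree. The main work is to prove that no other arrangement of the slopes is cheaper, including arrangements near curved subvarieties and at several scales.

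**Contributions.**

- **The exact pair.** Theorem 5.1 gives $(\lambda,\mu)$ for all widths and input dimensions, under Gaussian or compactly supported priors.
- **A sharp geometric inequality.** Theorem 4.2 bounds the cost of every family of near-singular sets and identifies the extremal families.
- **Model selection.** We obtain the evidence expansion and find critical widths at which the two-branch Bayes factor recurs in higher degree (Theorem 6.1 and Corollary 6.2).
- **Other truths and sparse gates.** Sublinear growth holds for every realizable truth (Proposition 5.2). On linear truth, inactive experts cost nothing (Theorem 6.3).

**Scope.** The gate mixes regression functions, and the noise variance is known. The exact pair concerns linear truth. For other truths we prove only the order of growth in $K$.

## 2 Related Work

The closest result is that of Mehrabian and Mazloum (2026). Besides their affine gate, they treat a scalar sigmoid gate, again with pair $(3/2,2)$. For two affinely gated branches in dimension $d$ they find the local pair $((2d+1)/2,2)$. Our formula takes these values at $K=2$. Work on softmax gates with more experts has centered on convergence rates (Nguyen et al., 2024; Bariletto et al., 2026).

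Exact pairs are known for reduced-rank regression (Aoyagi and Watanabe, 2005) and for three-layer networks with one input (Aoyagi, 2009). For networks with several inputs, Kurumadani (2026) and Watanabe (2026) bound $\lambda$ from above by shrinking all redundant weights at a common rate. Our upper bound for $K\ge d+2$ uses the same idea. Such bounds can be strict. Kurumadani's criterion for equality needs a rank condition at every nonzero configuration, and here rank is lost when slopes collide. The matching lower bound is the main contribution of this paper.

We use the description of thresholds by jets due to Mustață (2002) and Ein et al. (2004). Treisman (2026) applied it to reduced-rank regression, where he also related the multiplicity to the number of largest components. Our linearization is a version of Terracini's lemma on singular hypersurfaces (see Chiantini and Ciliberto, 2002). The determinant estimate in Appendix C is similar in spirit to the basis-type divisors of Fujita and Odaka (2018).

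## 3 Setup

**Definition 3.1 (Softmax-routed regressor).** Put $h=K-1\ge1$. For $x\in\mathbb R^d$ and $\theta=(b_k,w_k,v_k)_{k=0}^h$, with $b_k\in\mathbb R$, $w_k\in\mathbb R^d$ and $v_k\in\mathbb R^{d+1}$, let
$$f(x;\theta)=\frac{\sum_k e^{b_k+w_k\cdot x}\;v_k\cdot(1,x)}{\sum_k e^{b_k+w_k\cdot x}}.$$

Responses are $q(x)$ plus independent standard normal noise. *Linear truth* means that $q$ is affine. The *collapsed stratum* $S_C$ is then the set where all $w_k$ coincide and every expert equals $q$. We make two assumptions.

- **(X)** The law of $x$ has all exponential moments and dominates a positive multiple of Lebesgue measure on some ball.
- **(P)** The prior density satisfies $\varphi(\theta)\le Ce^{-c|\theta|^2}$. On linear truth, it is bounded away from zero near some point of $S_C$.

The population loss and its Laplace integral are
$$L(\theta)=\tfrac12\mathbb E\big(f(x;\theta)-q(x)\big)^2,\qquad Z(n)=\int e^{-nL(\theta)}\varphi(\theta)\,d\theta.$$
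The model has pair $(\lambda,\mu)$ if $Z(n)\asymp n^{-\lambda}(\log n)^{\mu-1}$. For an analytic loss and a smooth compactly supported prior positive at the relevant points, this is the usual RLCT pair (Watanabe, 2009). Implied constants never depend on $n$.

**Counting notation.** There are $d_j=\binom{d+j-1}{j}$ monomials of degree $j$ in $d$ variables, and $p_j=\binom{d+j}{d}$ of degree at most $j$. For $m\ge2$ set
$$h_m=\frac1d\sum_{j=2}^m(j-1)d_j,\qquad \kappa_m(h)=\frac{dh+p_1+\dots+p_m}{m},\qquad \kappa(h)=\min_{m\ge2}\kappa_m(h).$$
Thus $h_2=(d+1)/2$ and $h_3=(d+1)(2d+7)/6$. The identity $dh_m=\sum_{j=1}^{m-1}(p_m-p_j)$ gives $\kappa_{m-1}(h_m)=\kappa_m(h_m)=p_m$ for $m\ge3$. Hence $\kappa=\kappa_m$ on $[h_m,h_{m+1}]$. Throughout, $M$ is a fixed integer with $M\ge d(2K-1)$ and $h_M>h$.

## 4 Geometry of the Gate Slopes

Let $P$ be a polynomial of degree at most $M$ in $d$ variables with independent standard normal coefficients. Define
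$$G(P,w)=\sum_{k=0}^h\big(P(w_k)^2+|\nabla P(w_k)|^2\big),\qquad J_r(n)=\int_{|w|\le r}\mathbb E\,e^{-nG(P,w)/2}\,dw.$$

**Proposition 4.1 (Dual form of the loss).** *Under (X) and (P), on linear truth, $J_r(n)\lesssim Z(n)\lesssim J_1(n)$ for some $r>0$.*

Given $P$, the slopes decouple: each must lie where $P$ and $\nabla P$ nearly vanish. We study this condition over $O_N=\mathbb C[t]/(t^N)$, viewed as the affine space $\mathbb C^N$. Let $\mathcal P$ be the space of polynomials of degree at most $M$ with coefficients in $O_N$.

A *family* is an irreducible closed subset
$$F\subset\{(P,w)\in\mathcal P\times O_N^d:\ P(w)=0,\ \nabla P(w)=0\}.$$
Let $c$ be the codimension of its image in $\mathcal P$, and let $a$ be the codimension in $O_N^d$ of a general fiber. For real $\eta$, put
$$\operatorname{cost}_\eta(F)=c+(\eta+1)a.$$
A *ball of level $s$* is a set $w+t^sO_N^d$ with $0\le s\le N$. We call $F$ *round* if the components of its general fiber are balls.

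**Theorem 4.2 (Round families are extremal).** *Let $F$ be a family.*

*(a) $\operatorname{cost}_{d+1}(F)\ge\kappa_2(d+1)N$, and equality implies that $F$ is round.*

*(b) For $3\le m\le M$, $\operatorname{cost}_{h_m}(F)\ge p_mN$. Equality implies that $F$ is round, except possibly when $m=3$ and $d\in\{2,3\}$.*

**Interpretation.** Read $t^N$ as the tolerance $n^{-1/2}$. Then $c$ measures how rare the polynomial is, and $a$ is paid once for each slope placed in its near-singular set.

## 5 Exact Singular Complexity

**Theorem 5.1 (RLCT at every width).** *Assume (X), (P) and linear truth.*

*(a) If $2\le K\le d+1$, then*
$$\lambda=\frac{Kd+1}{2}-\frac{(K-1)(K-2)}8,\qquad \mu=2.$$

*(b) If $K\ge d+2$, then*
$$\lambda=\frac{\kappa(K-1)}2=\min_{m\ge2}\frac1{2m}\left[d(K-1)+\binom{d+m+1}{d+1}-1\right].$$
*Here $\mu=2$ if $K-1=h_m$ for some $m\ge3$, and $\mu=1$ otherwise.*

For fixed $d$, the minimizer satisfies $m^{d+1}\sim(d+1)!\,K$ as $K\to\infty$. Therefore
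$$\lambda\sim\frac{d+1}{2\,((d+1)!)^{1/(d+1)}}\,K^{d/(d+1)}.$$

Table 1: Pairs $(\lambda,\mu)$ on linear truth.

| | $K=2$ | $K=3$ | $K=4$ | $K=8$ | $K=64$ |
|---|---|---|---|---|---|
| $d=1$ | (3/2, 2) | (7/4, 1) | (2, 2) | (21/8, 1) | (70/11, 1) |
| $d=2$ | (5/2, 2) | (13/4, 2) | (15/4, 1) | (11/2, 1) | (209/12, 1) |
| $d=10$ | (21/2, 2) | (61/4, 2) | (79/4, 2) | (141/4, 2) | (331/2, 1) |

**Intuition.** In part (b), between $h_m$ and $h_{m+1}$, the optimal cluster has radius $n^{-1/(2m)}$. One more expert adds $d/(2m)$ to $\lambda$, the price of placing its slope in the cluster. At a critical width a whole range of radii is optimal, and summing over them produces the logarithm. In part (a), the logarithm comes from the smallest singular value of the matrix of slope differences.

**Proposition 5.2 (Every realizable truth).** *Let $q$ be the output of a model with $K_0\le K$ experts. Assume (X) and (P), with $\varphi$ continuous and positive. With $(\lambda,\mu)$ from Theorem 5.1,*
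$$n^{-\lambda^+}\lesssim Z(n)\lesssim n^{-\lambda}(\log n)^{\mu-1},\qquad \lambda^+=\min_{m\ge1}\Big[\frac{dK}{2m}+K_0(p_m+d+1)\Big].$$
*For fixed $d$ and $K_0$, both exponents have order $K^{d/(d+1)}$.*

## 6 Bayesian Consequences

Let $\bar Z_n$ be the marginal likelihood of $n$ independent observations, divided by their true likelihood.

**Theorem 6.1 (Marginal likelihood).** *In Theorem 5.1, suppose that $\varphi$ has compact support. Then*
$$\log\bar Z_n=-\lambda\log n+(\mu-1)\log\log n+O_p(1).$$

Polynomial regression of degree $m$ with a smooth positive prior is regular, with penalty $(p_m/2)\log n$. Since $\kappa(h_m)=p_m$, we obtain the following comparison.

**Corollary 6.2 (Critical widths).** *In Theorem 6.1, let $K=h_m+1$ with $m\ge3$. The log Bayes factor of the routed model against polynomial regression of degree $m$ is $\log\log n+O_p(1)$.*

For scalar input these widths are $K=1+\binom m2=4,7,11,\dots$. The two-branch comparison with quadratic regression is the preceding term of this sequence.

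A *sparse gate* keeps the $K_a$ largest scores $b_k+w_k\cdot x$ at each input and applies the softmax to those.

**Theorem 6.3 (Sparse routing).** *Under the hypotheses of Theorem 6.1, suppose that $x$ is bounded and $2\le K_a\le K$. The sparse model has the same pair and evidence expansion as the dense model with $K_a$ experts.*

The worst-case risk bounds of Ghosh et al. (2026) for sparse gates grow with the total number of experts. On linear truth, that number affects only the bounded term of the log evidence.

## 7 Discussion, Limitations, and Conclusion

Parameter counting assigns the softmax regressor a penalty linear in $K$. The correct penalty is sublinear and, on linear truth, explicit. The $\log\log n$ term is present up to $K=d+1$, and afterwards only at the critical widths.

**Scope and limitations.** We do not determine the exact pair for a truth with several distinct experts. Gaussian priors are covered by Theorem 5.1, but the evidence expansions are proved for compact support. Assumption (P) excludes priors that put polynomial mass on nearly empty experts, such as Dirichlet priors on the normalized weights $e^{b_k}$. All limits in $n$ keep $K$ and $d$ fixed.

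## References

M. Aoyagi. Log canonical threshold of Vandermonde matrix type singularities and generalization error of a three-layered neural network in Bayesian estimation. *Int. J. Pure Appl. Math.*, 52, 2009.

M. Aoyagi and S. Watanabe. Stochastic complexities of reduced rank regression in Bayesian estimation. *Neural Networks*, 18, 2005.

N. Bariletto, H. Nguyen, N. Ho, and A. Rinaldo. On Bayesian softmax-gated mixture-of-experts models. arXiv:2604.20551, 2026.

L. Chiantini and C. Ciliberto. Weakly defective varieties. *Trans. Amer. Math. Soc.*, 354, 2002.

L. Ein, R. Lazarsfeld, and M. Mustață. Contact loci in arc spaces. *Compositio Math.*, 140, 2004.

K. Fujita and Y. Odaka. On the K-stability of Fano varieties and anticanonical divisors. *Tohoku Math. J.*, 70, 2018.

S. Ghosh, H. Nguyen, and A. Rinaldo. Sparsity saves compute, not samples: oracle inequalities for dense and sparse mixture of experts. arXiv:2610.15039, 2026.

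R. A. Jacobs, M. I. Jordan, S. J. Nowlan, and G. E. Hinton. Adaptive mixtures of local experts. *Neural Computation*, 3, 1991.

Y. Kurumadani. Upper bounds for local learning coefficients of three-layer neural networks. arXiv:2603.12785, 2026.

A. Mehrabian and M. Mazloum. Routing changes the prior, not the function class: exact Bayesian complexity of a two-branch regressor. *NeurIPS*, 2026.

M. Mustață. Singularities of pairs via jet schemes. *J. Amer. Math. Soc.*, 15, 2002.

H. Nguyen, N. Ho, and A. Rinaldo. On least square estimation in softmax gating mixture of experts. *ICML*, 2024.

N. Shazeer et al. Outrageously large neural networks: the sparsely-gated mixture-of-experts layer. *ICLR*, 2017.

Z. Treisman. Arcs, varieties of complexes, and the learning coefficient of reduced-rank regression. arXiv:2612.21638, 2026.

A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

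S. Watanabe. *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press, 2009.

S. Watanabe. A statistical difference between single-layer learning and hierarchical learning in wide neural networks. arXiv:2607.23397, 2026.

**Appendix roadmap.** Appendix A proves Proposition 4.1. Appendices B and C prove the two parts of Theorem 4.2. Appendix D deduces Theorem 5.1, and Appendix E proves the remaining statements. We write $\varepsilon=n^{-1/2}$.

## A Reduction to a Random Polynomial

For $g(x)=\sum_k v_k\cdot(1,x)\,e^{w_k\cdot x}$, define a matrix $A(w)$ by $A(w)v=(\partial^\alpha g(0))_{|\alpha|\le M}$.

**Lemma A.1.** *Let $\mathsf m$ be a measure satisfying (X). Then $\int g^2\,d\mathsf m\asymp|A(w)v|^2$, uniformly in $v$ and in $w$ ranging over a compact set.*

*Proof.* For each $i$, the function $g$ solves the monic equation $\prod_k(\partial_i-w_{ki})^2g=0$. Hence
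$$g=\sum_{\alpha\in\{0,\dots,2K-1\}^d}\partial^\alpha g(0)\,g_{w,\alpha},\tag{1}$$
where the $g_{w,\alpha}$ are products of fundamental solutions of these equations. They are entire, linearly independent and smooth in $w$. They and their first $w$-derivatives are bounded by $Ce^{C|x|}$. Their Gram matrix is therefore continuous and positive definite, hence uniformly so on compact sets. By (1), the remaining entries of $A(w)v$ are bounded linear combinations of the displayed derivatives. □

*Proof of Proposition 4.1.* If $P$ has coefficient vector $\mathbf p$, then
$$\mathbf p\cdot A(w)v=\sum_kv_k\cdot\big(P(w_k),\nabla P(w_k)\big).$$
So $G=|A^\top\mathbf p|^2$, and
$$\Psi_n(w):=\mathbb E\,e^{-nG/2}=\det(I+nAA^\top)^{-1/2}=\det(I+nA^\top A)^{-1/2}.\tag{2}$$
The last expression is the Gaussian average of $e^{-n|Av|^2/2}$ over $v$. By the singular value decomposition, either average changes by a bounded factor if $n$ is multiplied by a constant. The same holds if the law is replaced by another nondegenerate centered Gaussian, or by the uniform law on a centered ball. In particular, a bounded rigid motion of all the slopes changes $\Psi_n$ by a bounded factor.

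Subtract $q$ from every expert, so that $q=0$. Near a point of $S_C$, Lemma A.1 gives $L\lesssim|A(w)\tilde v|^2$ with $\tilde v_k=e^{b_k}v_k$. Integrating over $\tilde v$ and translating the slopes proves the lower bound.

For the upper bound, translate $x$ so that the ball in (X) is $\{|x|\le r_0\}$. This changes $\theta$ linearly and preserves (P). On the shell $j-1\le|(b,w)|<j$, keep only inputs with $|x|\le r_0/j$ and rescale them by $j$. Lemma A.1 gives
$$L\ge e^{-Cj}|A(w/j)Dv|^2,$$
where $D$ is diagonal with entries at least $e^{-2j}$. By (2), $\int e^{-nL-c|v|^2}dv\le e^{C'j}\Psi_n(w/j)$. The shell thus contributes at most $e^{C''j-c(j-1)^2}J_1(n)$, which is summable in $j$. □

## B Lattices and the First Inequality

Over a power series ring $\mathbb k[[t]]$, a *lattice* is a free submodule of rank $d$ in $\mathbb k((t))^d$. Given lattices $\mathcal L,\mathcal L'$, there is a basis $(r_i)$ of $\mathcal L'$ such that $(t^{e_i}r_i)$ is a basis of $\mathcal L$. The $e_i$ are the *exponents of $\mathcal L$ in $\mathcal L'$*. Write
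$$\Sigma e=\sum_ie_i,\qquad \Gamma(e)=\sum_{i<j}|e_i-e_j|.$$
We use three consequences of this normal form.

- **(L1)** The sum of the $r$ largest exponents is the least $f$ with $t^f\bigwedge^r\mathcal L'\subset\bigwedge^r\mathcal L$.
- **(L2)** Suppose a basis of $\mathcal L$ is triangular in a basis of $\mathcal L'$, with diagonal orders $\chi_i$. Then $e$ majorizes $\chi$, by (L1) applied to principal minors. In particular $\Gamma(\chi)\le\Gamma(e)$.
- **(L3)** Let $B=\mathbb C[[t]]^d$. The lattices between $t^NB$ and $B$ with exponents $e$ form a $\mathrm{GL}_d(O_N)$-orbit of dimension $\Gamma(e)$. Indeed, the stabilizer imposes divisibility by $t^{|e_i-e_j|}$ on one entry for each pair $i<j$. The cosets of these lattices in $B$ form a variety of dimension $\Sigma e+\Gamma(e)$.

Let $F$ be a family. Choose a dense open subset $F^\circ$ that is smooth and maps smoothly to the image of $F$. For $(P,w)\in F^\circ$, let $E$ be the fiber component through $w$. Define two lattices between $t^NB$ and $B$:

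- $U$ is generated modulo $t^N$ by the tangent space $T_wE$.
- $R$ is generated modulo $t^N$ by the differences of points of $E$.

Equivalently, $R$ is generated by the iterated derivatives of $w$ along vector fields tangent to the fibers. After shrinking $F^\circ$, both $U$ and the coset $w+R$ therefore vary algebraically and have constant exponents in $B$. Denote these by $\tau_1\le\dots\le\tau_d$ for $U$ and $s_1\le\dots\le s_d$ for $R$. Then
$$U\subset R,\qquad a\ge\Sigma\tau,\qquad \tau_1=s_1.\tag{3}$$
The last equality holds because $w\bmod t^{\tau_1}$ has zero differential on $E$ and so is constant. If the $s_i$ are all equal and $a=\Sigma s$, then $E$ fills the ball $w+R$, and $F$ is round.

*Proof of Theorem 4.2(a).* Represent elements of $O_N$ by polynomials in $t$. Let $H=\nabla^2P(w)$, and let $P'''$ be the third derivative at $w$. Differentiating $\nabla P(w)\equiv0$ along vector fields $D,D'$ on $E$ gives
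$$H\,Dw\equiv0,\qquad P'''(Dw,D'w,\cdot)+H\,D'Dw\equiv0\pmod{t^N}.$$
Pair the second congruence with $\eta\in U$. Both $\eta$ and $D'Dw$ are divisible by $t^{\tau_1}$, and $H\eta\equiv0$. Thus $P'''(U,U,U)$ is divisible by $t^{N+\tau_1}$.

Use a basis of $B$ that diagonalizes $U$. At $w$, the polynomial $P$ satisfies the following conditions:

- $P$ and $\partial_iP$ vanish modulo $t^N$;
- $\partial_i\partial_jP$ vanishes modulo $t^{N-\tau_i}$ for $i\le j$;
- $\partial_1\partial_i\partial_jP$ vanishes modulo $t^{(N-\tau_i-\tau_j)_+}$ for $i\le j$.

For fixed $(w,U)$ these are independent linear conditions. By (L3), the codimension $c+a$ of $F$ is at least their number minus $\Gamma(\tau)$. Add $(d+1)a\ge(d+1)\Sigma\tau$, and use $\sum_{i\le j}\tau_i+\Gamma(\tau)=\sum_i i\tau_i$. With $\beta_i=\tau_i-N/2$ we obtain
$$\operatorname{cost}_{d+1}(F)-\kappa_2(d+1)N\ \ge\ \sum_i(d+1-i)\beta_i+\sum_{i\le j}(-\beta_i-\beta_j)_+ .$$
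The first sum equals $\sum_{i<j,\ i+j\le d+1}(\beta_i+\beta_j)+\sum_{2i\le d+1}\beta_i$. So the right side is at least
$$\sum_{i<j,\ i+j\le d+1}(\beta_i+\beta_j)_++\sum_{2i\le d+1}|\beta_i|\ \ge\ 0.$$
Equality forces $\beta_1=0$ and $\beta_1+\beta_d\le0$, hence $\beta=0$. It also forces $a=\Sigma\tau$. By (3), $R=U=t^{N/2}B$, and $F$ is round. □

## C The Inequality at the Critical Widths

*Proof of Theorem 4.2(b).* We bound $c$ by constructing $p_m$ linear conditions on a tangent space and estimating their determinant. The conditions are spread over $d+1$ generic points of a fiber.

**Step 1: Fixing the coset.** Let $F'$ be a component of a fiber of the map $(P,w)\mapsto w+R$ on $F^\circ$. By (L3), $\dim F'\ge\dim F-\Sigma s-\Gamma(s)$.

Choose a general point $(P,w)$ of $F'$, with fiber component $E$. The coset map is constant on $E\cap F^\circ$, so this set lies in $F'$. Let $T$ be the tangent space at $P$ to the image of $F'$ in $\mathcal P$. Then
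$$c\ge\operatorname{codim}T-\Sigma s-\Gamma(s).\tag{4}$$
By generic smoothness, for general $w\in E$ each $Q\in T$ lifts to a tangent vector $(Q,\dot w)$ of $F'$. Here $\dot w\in R$, because the coset is fixed. Linearizing the defining equations gives
$$Q(w)\equiv0,\qquad \nabla Q(w)\in\nabla^2P(w)\,R\pmod{t^N}.\tag{5}$$

**Step 2: A generic simplex.** Represent points of $E$ by polynomials in $t$ of degree at most $N$, leaving the coefficient of $t^N$ free. We keep the name $E$ for this enlarged variety. Let $\mathbb k$ be the function field of $E^{d+1}$, and let $w_0,\dots,w_d\in\mathbb k[[t]]^d$ be the generic points of the factors. Extend $B$ and $R$ to $\mathbb k[[t]]$. Then (5) holds at each $w_k$.

The differences of points of $E$ span $R/tR$. Hence $v_i=w_i-w_0$, for $1\le i\le d$, is a basis of $R$. Let $V_i$ be the $\mathbb k((t))$-span of $v_1,\dots,v_i$.

Derivations $D$ of $\mathbb k$ over $\mathbb C$ act on power series coefficientwise. Define
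$$U_k=\operatorname{span}_{\mathbb k[[t]]}\{Dw_k\},\qquad \Xi_k=\{\xi\in B:\ \xi^\top\nabla^2P(w_k)R\equiv0\bmod t^N\}.$$
Let $u_1\ge\dots\ge u_d$ and $z_1\ge\dots\ge z_d$ be their respective exponents in $R$. By symmetry these do not depend on $k$. The exponents of $B$ in $R$ are the $-s_i$.

*Claim. Let $\mathcal L$ be $B$, $U_k$ or $\Xi_k$, with exponents $e_1\ge\dots\ge e_d$ in $R$. Then $\mathcal L$ has a basis whose $i$th vector lies in $t^{e_i}v_i+V_{i-1}$.*

For an $r$-vector $\zeta$, let $f(\zeta)$ be the least $f$ with $t^f\zeta\in\bigwedge^r\mathcal L$. It suffices to show that $f(v_1\wedge\dots\wedge v_r)=e_1+\dots+e_r$ for every $r$. A basis of $\mathcal L$ adapted to the flag $(V_i)$ then has the required form.

The edges $w_i-w_k$, $i\ne k$, form a basis of $R$. Permutations of the factors that fix $k$ preserve $\mathcal L$. So all $r$-fold wedges of these edges have the same value of $f$. By (L1) this value is $e_1+\dots+e_r$, the maximum of $f$ on $\bigwedge^rR$.

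If $r\ge k$, then $v_1\wedge\dots\wedge v_r$ is such a wedge up to sign. If $r<k$, it involves only points that are generic over the field of definition of $\mathcal L$, and it specializes to such a wedge under $w_0\mapsto w_k$. Specialization cannot increase $f$, so the maximum is again attained. This proves the claim.

Put $\chi_i=z_i+s_i$, and let $\omega_1\le\dots\le\omega_d$ be the exponents of $U_0$ in $\Xi_0$. We have
$$u_d=0,\qquad a\ge\Sigma s+\Sigma u,\tag{6}$$
$$\chi_i\ge0,\qquad \sum_{i\in I}\chi_i\le u_1+\dots+u_{|I|}\quad\text{for all }I\subset\{1,\dots,d\},\tag{7}$$
$$\Gamma(\omega)\ge\Gamma(u)-\Gamma(z),\qquad \Gamma(\omega)\ge\Sigma s-ds_1.\tag{8}$$

For (6), the class of $w$ modulo $tR$ is nonconstant on $E$, so $U_k\not\subset tR$. Also $\Sigma s+\Sigma u=\Sigma\tau$.

For (7), the Claim shows that the $\chi_i$ are the diagonal orders of a triangular basis of $\Xi_k$ in $B$. The Hessian pairing on $B\times R$ modulo $t^N$ has left kernel $\Xi_k$, and its right kernel contains $U_k$. By its Smith normal form, $B/\Xi_k$ is isomorphic to a quotient of $R/U_k$. The exponents of $\Xi_k$ in $B$, in decreasing order, are thus at most the $u_i$. Now apply (L2).

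For (8), the Claim and (L2) give $\Gamma(\omega)\ge\Gamma(u-z)\ge\Gamma(u)-\Gamma(z)$. Next, $\Sigma\omega=\Sigma u-\Sigma z\ge\Sigma s$ by (7). Also $\omega_1\le\tau_1=s_1$, because $\Xi_0\subset B$. The second inequality follows from $\Gamma(\omega)\ge\Sigma\omega-d\omega_1$.

**Step 3: A triangular system of conditions.** Call a $\mathbb k[[t]]$-linear functional on polynomials *admissible* if it vanishes modulo $t^N$ on $T$. By (5), evaluation at $w_k$ is admissible. So is $\partial_\xi$ at $w_k$ for every $\xi\in\Xi_k$.

Derivations of $\mathbb k$ kill the coefficients of $Q\in T$. Applying them repeatedly to $\partial_\xi Q(w_k)\equiv0$ and taking linear combinations gives admissible functionals
$$\partial_{\eta_1}\cdots\partial_{\eta_{j-1}}\partial_\xi\big|_{w_k}+\text{derivatives of lower order at }w_k\tag{9}$$
for all $\eta_1,\dots,\eta_{j-1}\in U_k$ and $\xi\in\Xi_k$.

Let $y_0,\dots,y_d$ be the barycentric coordinates of the simplex. The monomials $y^\alpha$ with $|\alpha|=m$ form a basis, over $\mathbb k((t))$, of the polynomials of degree at most $m$. Order them lexicographically, with $\alpha_0$ most significant. Given $\alpha$, let $k$ be the least index with $\alpha_k>0$, and put $j=m-\alpha_k$. Using the bases from the Claim, define $\phi_\alpha$ as follows.

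- If $j=k=0$, evaluate at $w_0$.
- If $j=0$ and $k>0$, differentiate at $w_k$ along the $k$th basis vector of $\Xi_k$.
- If $j>0$, use (9) with $\alpha_i$ basis vectors of index $i$ for each $i>k$. Take the factor from $\Xi_k$ at an index that minimizes $z_i-u_i$ among those occurring.

We check that $\phi_\alpha(y^\beta)=0$ for $\beta<\alpha$. A basis vector of index $i$ kills $y_l$ for $l>i$. Any $\beta<\alpha$ has $\beta_0=\dots=\beta_{k-1}=0$ and $\beta_k\le\alpha_k$.

If $j=0$, then $y^\beta$ contains a factor $y_l$ with $l>k$. This factor vanishes at $w_k$ and is killed by the derivative used, if there is one. If $j>0$ and $\beta_k<\alpha_k$, then $y^\beta$ vanishes at $w_k$ to order greater than $j$. If $j>0$ and $\beta_k=\alpha_k$, only the leading term of (9) contributes. It must match each factor $y_l$, $l>k$, with a vector of index at least $l$, which forces $\beta\ge\alpha$.

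The matrix $(\phi_\alpha(y^\beta))$ is therefore triangular. Its diagonal entries with $j=0$ have total order $\Sigma z$. By the choice of the factor from $\Xi_k$, a diagonal entry with $j>0$ has order at most
$$\frac1j\sum_{i>k}\alpha_i\big(z_i+(j-1)u_i\big).$$
Summing over the monomials with given $(k,j)$ yields
$$\pi_{kj}\sum_{i>k}\big(z_i+(j-1)u_i\big),\qquad \pi_{kj}=\frac1{d-k}\binom{d-k+j-1}{j}.$$

We improve the block $(k,j)=(0,2)$, which is present because $m\ge3$. Choose a basis $(\xi_i)$ of $\Xi_0$ such that $(t^{\omega_i}\xi_i)$ is a basis of $U_0$. In this block, use (9) with leading terms $t^{\omega_i}\partial_{\xi_i}\partial_{\xi_l}$ for $i\le l$. The matrix remains block triangular. The determinant of the new block has order
$$(d+1)\Sigma z+\sum_{i\le l}\omega_i=\pi_{02}(\Sigma z+\Sigma u)-\tfrac12\Gamma(\omega).$$
The order $\Delta$ of the full determinant thus satisfies
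$$\Delta\le\Sigma z+\sum_{k=0}^{d-1}\sum_{j=1}^{m-1}\pi_{kj}\sum_{i>k}\big(z_i+(j-1)u_i\big)-\tfrac12\Gamma(\omega).\tag{10}$$

The matrix with columns $(1,w_k)$ has determinant of order $\Sigma s$. Its $m$th symmetric power converts the $y^\alpha$ to the standard monomials, which adds $\binom{d+m}{d+1}\Sigma s$ to the order. A square matrix of size $p$ over $\mathbb k[[t]]$ whose determinant has order $\delta$ imposes at least $pN-\delta$ linear conditions modulo $t^N$. Restricting $T$ to degree at most $m$, we conclude that
$$\operatorname{codim}T\ge p_mN-\Delta-\binom{d+m}{d+1}\Sigma s.\tag{11}$$

**Step 4: Summation.** For a sequence $e$, put $e'_r=e_r-e_{r+1}$ for $1\le r<d$. Thus $u'_r,z'_r\ge0$. Checking on step sequences gives the identity
$$\sum_{i>k}e_i=\frac{d-k}{d}\Sigma e-\sum_r\mathcal G_{rk}\,e'_r,\qquad \mathcal G_{rk}=\frac{\min(r,k)\,(d-\max(r,k))}{d}.$$
Insert it in (10), and put $\bar p=(p_m-1)/d$. Since $\sum_k(d-k)\pi_{kj}=d_{j+1}$, the coefficient of $\Sigma z$ is $\bar p$, and that of $\Sigma u$ is $h_m+1-\bar p$. Also $\binom{d+m}{d+1}=h_m+\bar p$.

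For the terms in $u'_r$ and $z'_r$, the sums $\sum_k\mathcal G_{rk}=r(d-r)/2$ and $\sum_kk\,\mathcal G_{rk}=r(d^2-r^2)/6$ give
$$\sum_k\mathcal G_{rk}\pi_{k1}=\frac{r(d-r)}2,\qquad \sum_k\mathcal G_{rk}\pi_{k2}=r(d-r)\gamma_r,\qquad \gamma_r=\frac{2d+3-r}{12}.$$
The corresponding terms with $j\ge3$ have a favorable sign, and we discard them. Combining (4), (6), (10) and (11),
$$\begin{aligned}\operatorname{cost}_{h_m}(F)-p_mN\ \ge\ &\bar p\,(\Sigma u-\Sigma\chi)+\tfrac12\Gamma(\omega)-\Gamma(s)\\&+\sum_rr(d-r)\big[(\gamma_r+\tfrac12)z'_r+\gamma_ru'_r\big].\end{aligned}\tag{12}$$

**Step 5: Absorbing $\Gamma(s)$.** Let $(\rho,\rho')=(\frac13,\frac16)$ if $d\le6$, and $(\rho,\rho')=(0,\frac14)$ if $d\ge7$. By (8),
$$\tfrac12\Gamma(\omega)-\Gamma(s)\ge\rho'\big(\Gamma(u)-\Gamma(z)\big)-\sum_ig_is_i,\qquad g_i=2i-d-1-\rho+\rho d\,\mathbf 1[i=1].$$
The $g_i$ are nondecreasing and sum to zero. For $r<d$, the largest $r$ of them sum to $r(d-r-\rho)$. Moreover $\bar p+g_i\ge0$, since $\bar p\ge(d^2+6d+11)/6>d$.

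Apply (7) with the weights $\bar p+g_i$, and sum by parts. This gives
$$\sum_ig_i\chi_i\le\bar p\,(\Sigma u-\Sigma\chi)+\sum_rr(d-r-\rho)u'_r,\qquad -\sum_ig_iz_i=\sum_r(d-r)(r-\rho)z'_r.$$
Now use $s=\chi-z$, and $\Gamma(e)=\sum_rr(d-r)e'_r$ for nonincreasing $e$. The right side of (12) is at least
$$\sum_rr(d-r)\Big[\Big(\gamma_r-\tfrac12-\rho'+\frac\rho r\Big)z'_r+\Big(\gamma_r-1+\rho'+\frac\rho{d-r}\Big)u'_r\Big].$$
For $d\ge7$, both coefficients equal $(2d-6-r)/12>0$. For $d\le6$ they are
$$\frac{2d-5-r+4/r}{12}\qquad\text{and}\qquad\frac{d-7+(d-r)+4/(d-r)}{12}.$$
The first is at least $(r-3+4/r)/12>0$. The second is zero for $d=2$ and is at least $(d-3)/12$ for $d\ge3$. For $d=1$ the sum is empty. This proves the inequality.

Suppose equality holds. If $d\notin\{2,3\}$, all coefficients are positive. If $m\ge4$, the discarded terms contain every $u'_r$ and $z'_r$ with a positive coefficient. In either case $u$ and $z$ are constant. Then $u=0$ by (6), and $\chi=0$ by (7), so $s$ is constant. Equality in (6) gives $a=\Sigma s$, and $F$ is round. □

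## D Proof of Theorem 5.1

### D.1 From jets to real integrals

**Lemma D.1.** *Let $g_1,\dots,g_l$ be real polynomials in $p$ variables, and let $Y_N$ be their common zero set in $O_N^p$. Suppose that $\operatorname{codim}Y_N\ge\kappa N$ for every $N$, and that $Y_N$ has $O(N^{\mu-1})$ components of codimension $\kappa N$. Then the integral of $e^{-n\sum g_i^2}$ over any bounded set is $O(n^{-\kappa/2}(\log n)^{\mu-1})$.*

*Proof.* Take a log resolution of the ideal, defined over $\mathbb R$. Let the ideal and the Jacobian have orders $r_i$ and $k_i$ along its divisors $E_i$.

We use Theorem A of Ein et al. (2004). For each multi-index $\nu$ supported on divisors with a common point, the arcs with contact orders $\nu_i$ map to a constructible cylinder of codimension $\sum\nu_i(k_i+1)$. The ideal has order $\sum\nu_ir_i$ on this cylinder, and distinct $\nu$ give disjoint cylinders.

It follows that $(k_i+1)/r_i\ge\kappa$ for all $i$. Suppose $j$ divisors attaining equality meet. For sufficiently divisible $N$ they give $\gtrsim N^{j-1}$ disjoint cylinders of codimension $\kappa N$ over $Y_N$, and hence at least that many components. So $j\le\mu$. In real charts of the resolution the integrals are monomial, and each obeys the stated bound. □

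### D.2 The case $h\ge d+1$

Define the convex function
$$\psi(\sigma)=1+dh\sigma+\sum_{j=1}^Md_j\big(1-(j-1)\sigma\big)_+,\qquad 0\le\sigma\le1.$$
For $2\le m\le M$, its slope on $(1/m,1/(m-1))$ is $d(h-h_m)$, and $\psi(1/m)=\kappa_m(h)$. Its minimum is therefore $\kappa=\kappa(h)$. The set of minimizers is $\{1/m\}$ if $h_m<h<h_{m+1}$, and $[1/m,1/(m-1)]$ if $h=h_m$. Since $h>h_2$, every minimizer is at most $1/2$.

**Lower bound on $J_r$.** Let $\sigma$ be a minimizer and $\delta=\varepsilon^\sigma$. Take $w_0$ in a small fixed ball, and require $\delta/2<\max_k|w_k-w_0|\le\delta$. Require $|P(w_0)|\le\varepsilon$, and bound the Taylor coefficients of degree $j\ge1$ at $w_0$ by $\min(1,\varepsilon\delta^{1-j})$. This event has measure $\gtrsim\varepsilon^{\psi(\sigma)}=\varepsilon^\kappa$, and on it $G=O(\varepsilon^2)$. If $h=h_m$, dyadic choices of $\delta$ give $\gtrsim\log n$ disjoint events of this kind.

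**Upper bound on $J_1$.** By the remarks after (2), we may draw $P$ uniformly from a ball. We verify the hypotheses of Lemma D.1 for
$$Y_N=\{(P,w_0,\dots,w_h):\ P(w_k)=0,\ \nabla P(w_k)=0\text{ for all }k\}.$$

The function $\kappa(\cdot)$ is affine between consecutive nodes $d+1<h_3<h_4<\cdots$, and $\operatorname{cost}_\eta$ is affine in $\eta$. Theorem 4.2 therefore gives $\operatorname{cost}_h(F)\ge\kappa N$ for every family. Equality implies that $F$ is round. Indeed, the exceptional nodes $h_3=11/2$ and $h_3=26/3$ are not integers, and equality between two nodes forces equality at both.

Let $C$ be a component of $Y_N$, and let $F_k$ be the closure of its projection to $(P,w_k)$. The images of these families in $\mathcal P$ have the same closure. Hence
$$\operatorname{codim}C\ge c+\sum_ka(F_k)=\frac1K\sum_k\operatorname{cost}_h(F_k)\ge\kappa N.$$
Suppose equality holds. Then every $F_k$ is round, with a common level $s$ and $a(F_k)=ds$.

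Vanishing of $P$ and $\nabla P$ on a given ball of level $s$ imposes
$$\ell(s)=N+\sum_{j=1}^Md_j\big(N-(j-1)s\big)_+$$
linear conditions on the Taylor coefficients at its center. Such balls depend on $ds$ parameters, so $c\ge\ell(s)-ds$. Thus
$$\kappa N=c+Kds\ge\ell(s)+dhs=N\psi(s/N).$$
It follows that $s/N$ minimizes $\psi$, that $2s\le N$, and that $c=\ell(s)-ds$.

We next show that a general $P$ in the image has only one such ball. Suppose there are two, centered at $0$ and $v$ after translation, with $v$ of order $r<s$. The first ball forces the quadratic and cubic parts of $P$ to have the forms $t^{N-s}Q_2$ and $t^{N-2s}Q_3$. The second requires
$$\nabla^2P(v)\equiv0\pmod{t^{N-s}},\qquad \nabla P(v)\equiv0\pmod{t^N}.$$
The operator $\partial_v$ maps forms of degree $j$ onto $t^r$ times the forms of degree $j-1$. Given the terms of higher degree, these congruences thus impose $d_2(s-r)$ conditions on $Q_3$, and then $d(s-r)$ conditions on $Q_2$. The second ball contributes only $d(s-r)$ parameters. This gives $c>\ell(s)-ds$, a contradiction.

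So $C$ lies in the set where all $w_k$ belong to one ball of level $s$ on which $P$ and $\nabla P$ vanish. This set is irreducible of codimension $\ell(s)+dhs=\kappa N$, so it equals $C$. Hence $s$ determines $C$. There is at most one such component when $\psi$ has a unique minimizer, and at most $N+1$ otherwise. Lemma D.1 and Proposition 4.1 now prove part (b). The same upper bound holds for $J_r$ with any finite $r$.

### D.3 The case $h\le d$

Translate so that $w_0=0$. Let $W$ be the $d\times h$ matrix of the other slopes, with singular values $\sigma_1\ge\dots\ge\sigma_h$. In singular value coordinates, Lebesgue measure has density proportional to
$$\prod_i\sigma_i^{d-h}\prod_{i<j}(\sigma_i^2-\sigma_j^2),\tag{13}$$
and the singular vectors are Haar distributed. After a rotation, the first $h$ rows of $W$ are orthogonal with lengths $\sigma_i$, and the other rows vanish.

**Lower bound.** Take $\sigma_i\in[4^{-i},2\cdot4^{-i}]\sqrt\varepsilon$ for $i<h$, and $\varepsilon\le\sigma_h\le4^{-h}\sqrt\varepsilon$. Bound the coefficients of $P$ of degree at most one by $\varepsilon$. Bound $\partial_i\partial_jP(0)$ by $\varepsilon/\sigma_i$ for $i\le j$ and $i\le h$. Bound the remaining coefficients by $1$. Then $G=O(\varepsilon^2)$, so
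$$J_r(n)\gtrsim\varepsilon^{d+1+hd-\binom h2}\int\prod_i\sigma_i^{h-i-1}\,d\sigma\ \asymp\ \varepsilon^{Kd+1-\frac12\binom h2}\log n.$$

**Upper bound.** Put $e=d-h+1$. Let $W'$ consist of the first $h-1$ rows of $W$, and let $\Psi'_n$ be (2) in dimension $h-1$. Split $G=G'+G''$, where $G''$ collects the derivatives $\partial_lP(w_k)$ with $l\ge h$.

We use the elementary bound $\mathbb E\,e^{-|S\mathbf p+\mathbf b|^2}\le\mathbb E\,e^{-|S\mathbf p|^2}$, valid for a centered Gaussian vector $\mathbf p$, a matrix $S$ and a constant vector $\mathbf b$. The monomials involving only the first $h-1$ variables do not enter $G''$. Integrating their coefficients therefore bounds the factor $e^{-nG'/2}$ by $\Psi'_n(W')$. Next integrate $\partial_i\partial_lP(0)$ for $i\le h\le l$, and then $\partial_lP(0)$ for $l\ge h$. This gives
$$\Psi_n(W)\lesssim\Psi'_n(W')\,\varepsilon^e\prod_{i\le h}\min(1,\varepsilon/\sigma_i)^e.$$

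The ratio of (13) to the singular value density of an $(h-1)\times h$ matrix is at most a constant times $\sigma_h^{e-1}\prod_{i<h}\sigma_i^e$. Consequently
$$J_1(n)\lesssim\varepsilon^{e(h+1)}\log n\int\Psi'_n(W')\,dW',$$
with $W'$ ranging over a bounded set. For $h\ge2$, Section D.2 applies in dimension $h-1$ with multiplicity one. It shows that the last integral is $O(\varepsilon^{h+\frac32\binom h2})$. For $h=1$ the same bound is immediate. Finally,
$$e(h+1)+h+\tfrac32\tbinom h2=Kd+1-\tfrac12\tbinom h2,$$
which matches the lower bound and proves part (a). □

## E Other Truths, Evidence, and Sparse Routing

*Proof of Proposition 5.2.* For fixed gates, $f$ is linear in $v$. Completing the square shows that $\int e^{-nL-c|v|^2}dv$ is largest when $q=0$. Theorem 5.1 then gives the upper bound.

For the lower bound, first let $K=K_0I$. Write $e_j$ for the true experts and $\pi_j(x)$ for their gate weights. Replace expert $j$ by $I$ copies. Perturb the bias, slope and expert of copy $i$ by $\beta_{ji}$, $\eta_{ji}$ and an affine function $e_{ji}$. Draw these perturbations uniformly from balls of radii $1$, $\varepsilon^{1/m}$ and $1$. Put
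$$M_j=\sum_ie^{\beta_{ji}+\eta_{ji}\cdot x},\qquad V_j=\sum_ie_{ji}(x)\,e^{\beta_{ji}+\eta_{ji}\cdot x}.$$
Then
$$f-q=\frac{\sum_j\pi_j\big[(M_j-M_1)(e_j-q)+V_j\big]}{\sum_j\pi_jM_j}.$$
The Taylor remainders of $M_j$ and $V_j$ beyond degree $m$ are $O(\varepsilon e^{C|x|})$.

By pigeonholing, some cube of side $\varepsilon$ contains the $p_m$ retained coefficients of $M_j$ with probability $\gtrsim\varepsilon^{p_m}$. The same cube works for all $j$. Given the gates, the retained coefficients of $V_j$ are a bounded linear image of the $e_{ji}$. They are therefore $O(\varepsilon)$ with probability $\gtrsim\varepsilon^{p_m}$. Hence $L=O(\varepsilon^2)$ on a bounded set of volume $\gtrsim\varepsilon^{dK/m+2K_0p_m}$.

If $r<K_0$ experts are left over, split one expert into $r+1$ copies that agree to within $\varepsilon$, and lower their biases by $\log(r+1)$. This multiplies the volume by a factor $\gtrsim\varepsilon^{(2d+2)r}$. □

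*Proof of Theorem 6.1.* By Lemma A.1 and (1), the normalized functions $(f-q)/\sqrt L$ belong to the class
$$\Big\{\sum_\alpha\gamma_\alpha g_{w,\alpha}\Big/\sum_ke^{b_k+w_k\cdot x}\Big\},$$
with $(\gamma,b,w)$ in a fixed cube. The class is Lipschitz in these parameters, with envelope and Lipschitz constant $Ce^{C|x|}$. Its products with the noise form a Donsker class, and its squares form a Glivenko–Cantelli class (van der Vaart, 1998, Example 19.7).

Uniformly in $\theta$, the log likelihood ratio is therefore $O_p(1)\sqrt{nL}-(1+o_p(1))\,nL$. It lies between $-2nL-O_p(1)$ and $-nL/2+O_p(1)$. Integrating and applying Theorem 5.1 proves the claim. □

*Proof of Theorem 6.3.* The prior is bounded away from zero near a point of $S_C$ with distinct biases. Since $x$ is bounded, near that point the same $K_a$ experts are active at every input. The dense results give the lower bounds on $Z(n)$ and $\bar Z_n$.

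For the upper bounds, the regions with a fixed active set are convex, and there are at most $\binom K{K_a}$ of them. One of them occupies a fixed fraction of the ball in (X), so it contains a ball whose radius does not depend on $\theta$. Up to a null set, the parameter space is thus covered by finitely many sets $\Theta_j$, on each of which a fixed set of $K_a$ experts is active throughout a fixed ball $B_j$.

On $\Theta_j$, the loss is at least the loss of the dense model on those experts, restricted to $B_j$. Integrating out the other parameters and applying Theorem 5.1 bounds $Z(n)$.

For the evidence over $\Theta_j$, condition on all inputs and on the responses whose inputs lie in $B_j$. The likelihood ratio of the remaining responses has conditional mean one. By Markov's inequality, the integral over $\Theta_j$ is at most $O_p(1)$ times the integral of the likelihood ratio from $B_j$ alone. The proof of Theorem 6.1, applied to $(f-q)\mathbf 1_{B_j}$, bounds the latter by the dense rate for $K_a$ experts. □
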